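# The Communication Complexity of Convex Optimization on an Arbitrary Domain

Claude

*Autonomous unpublished manuscript*

Two processors hold convex functions from a convex body $K\subset\mathbb R^n$ to $[0,1]$ and want to minimize their sum within $\varepsilon$. We prove that, on every $K$, they must exchange $\Omega(n/(\varepsilon\log(1/\varepsilon)))$ bits when $n^{-1/5}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. No choice of domain yields a substantially larger bound: for every $K$ and every $\varepsilon\le 1/2$, there is a deterministic protocol with $O((n/\varepsilon)\log^7(n/\varepsilon))$ bits. The number of rounds, by contrast, does depend on the domain. We construct bodies on which deterministic protocols with polynomially many bits need $\Omega((n/\log n)^{1/3})$ rounds, even at accuracy $1/10$.

## I. Introduction

Let $K\subset\mathbb R^n$ be compact and convex, with nonempty interior, and let $\mathcal F(K)$ consist of the continuous convex functions from $K$ to $[0,1]$. Processor $P_i$, $i=1,2$, knows $f_i\in\mathcal F(K)$. Put $F=f_1+f_2$. The processors communicate until $P_1$ can name a point $z\in K$ with $F(z)\le\min F+\varepsilon$.

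In a *protocol*, the bits already sent determine who speaks next, and each bit is an arbitrary function of those bits and the sender's input. Let $C(K;\varepsilon)$ be the smallest worst-case number of bits of a correct protocol. This is the model of Tsitsiklis and Luo (1987), with a general domain in place of the cube.

For Lipschitz functions on the cube, they proved a lower bound of order $n\log(1/\varepsilon)$. Their upper bound is quadratic in $n$ and comes from the method of centers of gravity, whose guarantee does not depend on the shape of the domain. One might therefore expect some domain to force a quadratic cost even at fixed accuracy. We show that there is no such domain, and that there is no especially easy one either. For every $K$,

$$c\,\frac{n}{\varepsilon\log(1/\varepsilon)}\ \le\ C(K;\varepsilon)\ \le\ C\,\frac n\varepsilon\,\log^7\frac n\varepsilon . \tag{1.1}$$

The lower bound holds for $n^{-1/5}\le\varepsilon\le\varepsilon_0$, and the upper bound for all $\varepsilon\le1/2$.

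Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|$ for the norm with unit ball $K-K$. Two remarks put (1.1) in context.

(i) The hard functions are $\frac14$-Lipschitz for $\|\cdot\|$ and take values in $[\frac14,\frac34]$. On $[0,1]^n$ this norm is the supremum norm, so both bounds apply to the class $\mathcal F_L$ of Tsitsiklis and Luo.

(ii) Gradient evaluations behave differently. At a small fixed accuracy, $O(1)$ of them suffice on the ball, while $\Omega(n)$ are needed on the cube (Nemirovsky and Yudin, 1983).

### Related Research

For a general domain, the best published upper bound we know is the $O(n^2\log n\log(n/\varepsilon))$ cutting-plane bound of Vempala, Wang and Woodruff (2020). Ghadiri *et al.* (2024) improve on it for structured problems. Sherman (2017) obtains an iteration count proportional to $1/\varepsilon$ for bilinear problems on a box and a simplex, using a regularizer specific to that geometry.

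Lower bounds quadratic in $n$ are known for exact linear systems (Vempala *et al.*, 2020), one-way protocols (Dagan *et al.*, 2019), and particular one-bit oracles (Basu *et al.*, 2025). Korhonen and Alistarh (2021) extend the counting bound of Tsitsiklis and Luo to many processors. A dependence of order $1/\varepsilon$ is known for restricted algorithms (Arjevani and Shamir, 2015) and for proximal oracles (Woodworth and Srebro, 2016). Our hard instance is a random version of the chains used in these last two papers, but we allow arbitrary messages.

### Outline

Section II proves the lower bound. Section III contains two geometric lemmas, and Section IV uses them to construct the protocol. Section V gives the example that requires many rounds. Section VI lists the remaining gaps.

## II. A Lower Bound for Every Domain

We first locate a large Euclidean problem inside $K$.

**Lemma 2.1.** *There is an absolute constant $A$ with the following property. After a translation, $0\in K$, and there are a subspace $E$ and a linear map $\Phi:E\to\mathbb R^{\lfloor n/4\rfloor}$ such that $\Phi(K\cap E)\supset\mathbb B$ and $|\Phi e|\le A\|e\|$ on $E$.*

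*Proof.* The average of $\operatorname{vol}(K\cap(2x-K))$ over $x\in K$ is $2^{-n}\operatorname{vol}K$. We may therefore translate so that $K_0=K\cap(-K)$ has at least this volume. The body $B=K-K$ contains $K_0$ and has volume at most $4^n\operatorname{vol}K$ (Rogers and Shephard, 1957). By comparing volumes, a subset of $B$ whose pairwise differences lie outside $K_0$ has at most $24^n$ points. Hence, for any subspace $E$, the set $B\cap E$ is covered by $24^n$ translates of $K_0\cap E$.

We now use three classical theorems, all found in Pisier (1989). Milman's quotient of subspace theorem gives $E$ and a linear map $\Phi_0:E\to\mathbb R^d$, $d\ge n/2$, with $c\mathbb B\subset\Phi_0(B\cap E)\subset\mathbb B$. Thus $L=\Phi_0(K_0\cap E)\subset\mathbb B$ has volume at least $c^d\operatorname{vol}\mathbb B$. By Santaló's inequality, its polar $L^\circ\supset\mathbb B$ has volume at most $C^d\operatorname{vol}\mathbb B$. The volume ratio theorem then gives a subspace $E'$ of dimension $\lfloor n/4\rfloor$ with $L^\circ\cap E'\subset A\mathbb B$. Equivalently, the orthogonal projection of $L$ on $E'$ contains a ball of radius $1/A$. Let $\Phi$ be $A\Phi_0$ followed by this projection. ∎

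The next lemma says that a short message carries less information about the image of a random vector than about the vector itself, up to an additive term.

We work in $\mathbb C^m$, with $\langle x,y\rangle=\operatorname{Re}x^*y$. For a random unitary matrix or unit vector, $D(\cdot)$ denotes relative entropy with respect to the uniform (Haar) law. Its conditional version $D(\cdot\mid\cdot)$ is averaged over the conditioning. Mutual information is denoted by $I$.

Let $\nu$ be a symmetric law obtained by rounding a uniform unit vector to an $m^{-1/2}$-net of the sphere with at most $e^{Cm\log m}$ points. For a unit vector $a$ and uniform $u$, we have $\mathbb Ee^{m|a^*u|^2/2}\le2$. Hence $\mathbb E_\nu e^{m|a^*v|^2/4}\le e^2$. The variational formula for relative entropy gives, for every law $\beta$,

$$\|\mathbb E_\beta\,vv^*\|_{\rm op}\le 4\,(D(\beta\|\nu)+2)/m. \tag{2.1}$$

**Lemma 2.2.** *Let $V$ be a random unitary matrix with a bounded density, and let $v\sim\nu$ be independent of $V$. Let $M$ take at most $e^{m/32}$ values, and suppose that $v$ and $V$ remain independent given $M$. Then*

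$$D(Vv\mid v,M)\le\tfrac12 I(M;v)+32D(V)/m+5 .$$

*Proof.* We use the heat-flow method of Carlen, Lieb and Loss (2004). Give the unitary group the Frobenius metric, and identify gradients with skew-Hermitian matrices by left translation. Write $h_t$ for the heat flow of a density $h$. Integration by parts gives

$$-\frac d{dt}D(h_t\|g_t)=\int h_t\,\|\nabla\log(h_t/g_t)\|_F^2. \tag{2.2}$$

Fix a unit vector $v$. If $V$ has density $h$, the density of $Vv$ is obtained by averaging $h$ over right translations that fix $v$. This averaging commutes with the flow. The gradient of the average is orthogonal to the matrices that annihilate $v$, and the component of a skew-Hermitian $\Omega$ orthogonal to those matrices has squared norm at most $2|\Omega v|^2$. The Cauchy–Schwarz inequality and (2.2), with $g=1$, therefore give

$$D(Vv)\le2\int_0^\infty\!\!\int h_t\,|(\nabla\log h_t)v|^2\,dt. \tag{2.3}$$

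Let $g$ be the density of $V$, and let $g^\mu$ be its density given $M=\mu$. Apply (2.3) to $g^\mu$, split

$$\nabla\log g^\mu_t=\nabla\log g_t+\nabla\log(g_t^\mu/g_t),$$

and use $|a+b|^2\le2|a|^2+2|b|^2$.

For the first term, average over $\mu$ before $v$. Independence gives $\sum_\mu\Pr(\mu\mid v)g_t^\mu=g_t$. By (2.1) and (2.2), this term contributes at most $4\|\mathbb Evv^*\|_{\rm op}D(V)\le32D(V)/m$.

For the second term, average over $v$ first. Since $g^\mu\le g/\Pr(\mu)$, it contributes at most

$$4\,\mathbb E\Big[\|\mathbb E[vv^*\mid M]\|_{\rm op}\,\log\frac1{\Pr(M)}\Big].$$

The operator norm is at most one, and $\mathbb E(\log(1/\Pr(M))-m/32)_+\le1$. By (2.1), this contribution is at most $\frac12(I(M;v)+2)+4$. ∎

**Proposition 2.3.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $K$ and $n^{-1/5}\le\varepsilon\le\varepsilon_0$,*

$$C(K;\varepsilon)\ge \frac{cn}{\varepsilon\log(1/\varepsilon)} .$$

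*The bound also holds for protocols with shared randomness whose expected error is at most $\varepsilon$.*

*Proof.* Put $m=\lfloor n/16\rfloor$ and $k=2\lceil2\log_2(1/\varepsilon)\rceil$. Let $q$ be the largest multiple of $k$ not exceeding $1/(2000A\varepsilon)$. We exhibit a random input on which every deterministic protocol with $(q/k)\lfloor m/32\rfloor$ bits has expected error greater than $\varepsilon$. This proves both assertions.

*The input.* Give $P_1$ and $P_2$ independent Haar unitary matrices $U$ and $V$, respectively, and fix a unit vector $b\in\mathbb C^m$. On $\mathbb C^m\times\mathbb C^m$, define the 3-Lipschitz convex functions

$$h_1(x,y)=|x-U^*y|-q^{-1/2}\langle b,x\rangle,\qquad h_2(x,y)=|y-V^*x|,$$

and let $h=h_1+h_2$. By dropping coordinates, regard $\Phi$ as a map onto $\mathbb C^m\times\mathbb C^m$. Set

$$\varphi_i(z)=\inf_{e\in E}\{h_i(\Phi e)+6A\|z-e\|\},\qquad f_i=\tfrac12+\frac{\varphi_i}{24A}.$$

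Let $e(z)$ be a point of $E$ nearest to $z$ in $\|\cdot\|$. Since $\|e(z)-e\|\le2\|z-e\|$ for $e\in E$, we have $\varphi_i(z)\ge h_i(\Phi e(z))$, with equality on $E$. Each $f_i$ is convex and $\frac14$-Lipschitz, with $f_i(0)=\frac12$.

If the protocol outputs $z$, put $(x,y)=\Phi e(z)$. This vector has length at most $2A$, and

$$F(z)-\min F\ge\frac{h(x,y)-\min_{\mathbb B}h}{24A}. \tag{2.4}$$

To ensure measurability, the processors may first round their matrices to a finite set. This changes (2.4) by an arbitrarily small amount.

*The optimal value.* Let $\vartheta=1/(8\pi q)$. Let $P$ project on the eigenvectors of $U^*V^*$ whose eigenvalues have argument in $[-\vartheta,\vartheta]$. The point $(x_0,V^*x_0)$ with $x_0=Pb/(\sqrt2|Pb|)$, or the origin if $Pb=0$, shows that

$$\min_{\mathbb B}h\le(\vartheta-q^{-1/2}|Pb|)/\sqrt2 .$$

The rank $r$ of $P$ has mean $m\vartheta/\pi\ge2$. Its variance is at most its mean, because the eigenvalues of a Haar unitary matrix form a determinantal process (Meckes, 2019). By unitary invariance,

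$$\mathbb E|Pb|^2=\frac\vartheta\pi,\qquad \mathbb E|Pb|^4=\frac{\mathbb E\,r(r+1)}{m(m+1)}\le2\Big(\frac\vartheta\pi\Big)^2 .$$

Hölder's inequality gives $\mathbb E|Pb|\ge(\vartheta/2\pi)^{1/2}$, and so

$$\mathbb E\min_{\mathbb B}h\le-1/(36q). \tag{2.5}$$

*An approximate orbit.* We now follow $b,Ub,VUb,\dots$, correcting each vector slightly to remove what the earlier messages reveal about it. This construction belongs only to the analysis.

Let $V_j=U$ for even $j$ and $V_j=V$ for odd $j$. Cut the transcript into blocks $M_1,\dots,M_{q/k}$ of $\lfloor m/32\rfloor$ bits. Put $v_0=b$. For $1\le j\le q$, let

$$w_j=V_{j-1}v_{j-1},\qquad \mathcal H_j=(M_1,\dots,M_{\lfloor j/k\rfloor},v_0,\dots,v_{j-1}),\qquad d_j=D(w_j\mid\mathcal H_j).$$

A law on the sphere with relative entropy $d$ can be coupled to the uniform law at expected distance at most $C\sqrt{d/m}$ (Bobkov and Götze, 1999, applied to spherical concentration). Conditionally on $\mathcal H_j$, apply such a coupling to $w_j$, using fresh randomness, and round the result to the net. This defines $v_j$. It has law $\nu$, is independent of $\mathcal H_j$, and satisfies

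$$\mathbb E|v_j-w_j|\le C\sqrt{(d_j+1)/m}. \tag{2.6}$$

Assign the fresh randomness to the owner of $V_{j-1}$. Each transcript bit and each $v_j$ is then a function of one processor's data and of preceding items. Consequently, the two processors' data are independent given $\mathcal H_j$. For $j<q$, this remains true given also the next block $N_j=M_{\lfloor j/k\rfloor+1}$. In particular, $v_j$ and $V_j$ are independent under either conditioning.

Moreover, $D(V_j\mid\mathcal H_j)$ is at most the entropy of $\mathcal H_j$, which is at most $Cqm\log m$. Put $i_j=I(N_j;v_j\mid\mathcal H_j)\le m$. Apply Lemma 2.2 conditionally on $\mathcal H_j$, first with $M$ constant and then with $M=N_j$. With $\Delta=Cq\log m$, we obtain

$$D(w_{j+1}\mid\mathcal H_j,v_j)\le\Delta,\qquad D(w_{j+1}\mid\mathcal H_j,v_j,N_j)\le\tfrac12i_j+\Delta .$$

If $k$ does not divide $j+1$, these bounds give $d_{j+1}\le\Delta$ and, by data processing, $i_{j+1}\le\frac12i_j+\Delta$. If $k$ divides $j+1$, they give $d_{j+1}\le\frac12i_j+\Delta$. Since $d_1=0$, it follows that $d_j\le2^{1-k}m+2\Delta$ for every $j$. By (2.6),

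$$\mathbb E|v_j-w_j|\le\zeta:=C\Big(\varepsilon^2+\sqrt{q\log m/m}\Big).$$

*The value of the output.* Let $S_0$ and $S_1$ be the sums of the $v_j$ over even and odd $j<q$, respectively. Telescoping gives

$$\langle b,x\rangle\le|x-U^*y|\,|S_0|+|y-V^*x|\,|S_1|+2A\sum_{j=1}^q|v_j-w_j|+\langle x,v_q\rangle .$$

The output is determined by $(U,\mathcal H_q)$. Since $q$ is even, $v_q$ is independent of this pair, so $\mathbb E\langle x,v_q\rangle=0$.

The vectors $v_1,\dots,v_q$ are independent and symmetric. Thus (2.1) gives $\mathbb E(|S_i|^2-q/2)^2\le4q^2/m$, whence $\mathbb E(q^{-1/2}|S_i|-1)_+\le2/\sqrt m$. Therefore

$$\mathbb E\,h(x,y)\ge-C(m^{-1/2}+\sqrt q\,\zeta)\ge-1/(72q).$$

The last step uses $q\le1/\varepsilon\le n^{1/5}$ and holds when $\varepsilon_0$ is small enough. By (2.4) and (2.5), the expected error is at least $1/(1728Aq)>\varepsilon$. ∎

## III. Two Lemmas on Log-Concave Measures

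To show that Proposition 2.3 is nearly the best possible, we will maintain a log-concave measure on pairs of primal and dual points. The first lemma supplies a Euclidean metric suited to both components. The second shows that few bits suffice to describe a linear function relative to the measure.

We use the standard facts that log-concavity is preserved by products, linear images and weak limits (see Borell, 1974). We also use the theorem of Klartag (2023): if $\xi$ is log-concave in dimension at most $n$, with mean zero and identity covariance, then every smooth $g$ satisfies

$$\operatorname{Var}g(\xi)\le\tfrac14\kappa\,\mathbb E|\nabla g(\xi)|^2,\qquad\kappa=C\log(2n). \tag{3.1}$$

**Lemma 3.1.** *Let $K_1,K_2\subset\mathbb R^n$ be compact convex sets with $|\langle x,w\rangle|\le1$ on $K_1\times K_2$. Let $\Sigma$ and $\Gamma$ be nonsingular covariance matrices of log-concave laws on $K_1$ and $K_2$, respectively. Then some positive definite $G$ satisfies*

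$$\operatorname{tr}G\Sigma=\operatorname{tr}G^{-1}\Gamma\le2(\kappa+2).$$

*Proof.* Take $G=\Sigma^{-1/2}(\Sigma^{1/2}\Gamma\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. Both traces then equal $\mathcal T$, the sum of the singular values of $\Sigma^{1/2}\Gamma^{1/2}$.

Consider all pairs of independent log-concave vectors $X\in K_1$ and $W\in K_2$, including degenerate ones. By weak compactness, the functional

$$\Psi=\mathcal T+(\kappa+2)\langle\mathbb EX,\mathbb EW\rangle$$

attains its maximum. We show that $\mathcal T=0$ at a maximizer. Then $\Psi\le\kappa+2$ for every pair, and the lemma follows.

Suppose instead that the nonzero singular values at a maximizer are $s_1,\dots,s_r$, with $r\ge1$. The singular value decomposition gives

$$\langle X-\mathbb EX,W-\mathbb EW\rangle=\xi^{\mathsf T}S\eta,\qquad S=\operatorname{diag}(s_k).$$

Here $\xi$ and $\eta$ are affine images of $X$ and $W$, with mean zero and identity covariance. Put $H_k=\mathbb E[\xi_k\xi\xi^{\mathsf T}]$ and $H_k'=\mathbb E[\eta_k\eta\eta^{\mathsf T}]$. By (3.1),

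$$\|H_k\|_F^2=\mathbb E[\xi_k\,\xi^{\mathsf T}H_k\xi]\le\operatorname{Var}(\xi^{\mathsf T}H_k\xi)^{1/2}\le\sqrt\kappa\,\|H_k\|_F .$$

Thus $\|H_k\|_F^2\le\kappa$, and likewise $\|H'_k\|_F^2\le\kappa$.

Fix $k$, and multiply the two laws by $1+t\xi_k$ and $1+t\eta_k$. For small $|t|$, the results are again log-concave probability measures. The covariance of $\xi$ becomes $A_t=I+tH_k-t^2e_ke_k^{\mathsf T}$, and that of $\eta$ becomes the analogous matrix $A'_t$. The new value of $\mathcal T$ is at least $\operatorname{tr}(A_t^{1/2}SA_t'^{1/2})$, with equality at $t=0$. The coefficient of $t^2$ in this trace is

$$-s_k-\tfrac18\operatorname{tr}S(H_k-H_k')^2 .$$

The coefficient of $t^2$ in $\langle\mathbb EX,\mathbb EW\rangle$ is $s_k$. By the symmetry of third moments,

$$\sum_k\operatorname{tr}S(H_k-H'_k)^2=\sum_is_i\|H_i-H'_i\|_F^2\le4\kappa\mathcal T .$$

Summed over $k$, the coefficients of $t^2$ in our lower bounds for $\Psi$ are therefore at least $(1+\kappa/2)\mathcal T>0$. For some $k$ and some small $t$ of a suitable sign, $\Psi$ increases. This is a contradiction. ∎

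The perturbation is an infinitesimal step of Eldan's (2013) stochastic localization. A version of the lemma with a higher power of the logarithm can also be derived from the Gaussian comparison of Bizeul and Klartag (2025).

Let $\mathcal N(L,L')$ be the number of translates of $L'$ needed to cover $L$. Artstein, Milman and Szarek (2004) proved that there is an absolute constant $b_0$ such that every symmetric convex body $L$ satisfies

$$\log\mathcal N(\mathbb B,b_0L^\circ)\le b_0\log\mathcal N(L,\mathbb B). \tag{3.2}$$

The packing step in the next proof is a form of the dual Sudakov inequality for ellipsoids of Mendelson, Milman and Paouris (2019), who also use random projections.

**Lemma 3.2.** *Let $X$ be a bounded, full-dimensional, log-concave vector with $\mathbb EX=0$ and $\mathbb E|X|^2\le1$. For any $\rho,p>0$ there is a set of at most $\exp(C(1+p+\rho^2/p))$ vectors such that, whenever $|a|\le\rho$, some member $\hat a$ satisfies*

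$$\log\mathbb E\,e^{\pm\langle a-\hat a,X\rangle}\le p\quad\text{for both signs.}$$

*Proof.* Let $X'$ be the difference of two independent copies of $X$. Put $\psi(a)=\log\mathbb Ee^{\langle a,X'\rangle}$ and $S=\{\psi\le p\}$. Since $\psi(a)$ is the sum of the two nonnegative numbers $\log\mathbb Ee^{\pm\langle a,X\rangle}$, it suffices to bound $\mathcal N(\rho\mathbb B,S)$. By (3.2), it suffices in turn to cover $pS^\circ$ by balls of radius $r=p/(b_0\rho)$.

Fix $z\in pS^\circ$. Then $\psi(a)-\langle a,z\rangle\ge-p$ for all $a$. This is immediate for $a\in S$, and follows outside $S$ from convexity along rays. Take $N$ independent copies $X_i'$ of $X'$, and set

$$\bar X=(2N)^{-1/2}\sum_iX_i',\qquad\bar z=(N/2)^{1/2}z,\qquad k=\lceil Np\rceil .$$

Then $\mathbb E|\bar X|^2\le1$, and $\mathbb Ee^{\langle a,\bar X-\bar z\rangle}\ge e^{-k}$ for all $a$.

For a matrix $\Xi$ with $k$ rows, let $Y=\Xi\bar X+g$, where $g$ is an independent standard Gaussian vector. The density of $Y$ has the form $f=f(0)e^{-\phi}$, with $\phi$ smooth and convex and $\phi(0)=0$. Put $y=\Xi\bar z$ and $a=\frac12\nabla\phi(y)$. By convexity,

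$$e^{-k}\le\mathbb Ee^{\langle a,Y-y\rangle}\le e^{-\phi(y)/2}f(0)\int e^{-\phi(x)/2}dx\le2^ke^{-\phi(y)/2}.$$

The last step uses $\phi(x/2)\le\phi(x)/2$. Thus $f(y)\ge(4e^2)^{-k}f(0)$, that is,

$$\mathbb Ee^{-|\Xi(\bar X-\bar z)|^2/2}\ge(4e^2)^{-k}\,\mathbb Ee^{-|\Xi\bar X|^2/2}.$$

Average over $\Xi$ with independent standard Gaussian entries, and apply Jensen's inequality:

$$\mathbb E(1+|\bar X-\bar z|^2)^{-k/2}\ge(4e^2)^{-k}\,\mathbb E(1+|\bar X|^2)^{-k/2}\ge42^{-k}.$$

Hence $\Pr(|\bar X-\bar z|\le84)\ge42^{-k}-84^{-k}\ge84^{-k}$. So at most $84^k$ of the points $\bar z$ can be pairwise more than $168$ apart, and $pS^\circ$ is covered by $84^k$ balls of radius $168\sqrt{2/N}$. Take $N=\lceil2\cdot168^2/r^2\rceil$, which gives $k\le1+p+C\rho^2/p$. ∎

## IV. An Almost Optimal Protocol for Every Domain

The protocol is a soft version of the method of centers of gravity. Each cut is transmitted with only polylogarithmically many bits. A sum of $2^j$ consecutive cuts is transmitted with about $2^j$ times as many, which keeps the errors from accumulating.

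Assume $0\in K$ and $\varepsilon\le1/2$. Let $Z=K\times2(K-K)^\circ$, so that $|\langle x,w\rangle|\le2$ for $(x,w)\in Z$. For an affine function $\theta$ on $Z$, define

$$\Lambda(\theta)=\log\Big(\frac1{\operatorname{vol}Z}\int_Ze^{\theta}\Big).$$

The functional $\Lambda$ is convex. Let $\mu_\theta$ be the probability measure on $Z$ with density proportional to $e^\theta$. It is a product of two log-concave measures and depends only on the linear part of $\theta$. We call $\theta$ *public* if both processors know that part. We write $|u|_G^2=\langle u,Gu\rangle$. The integer $J\ge1$ will be fixed later.

### A Single Cut

Suppose we have a list of at most $J+1$ public functions, the last of which is $\theta$. Apply Lemma 3.1, after scaling, to the sums of independent samples from their measures. This gives a matrix $G$, known to both processors, such that $Q=G\oplus G^{-1}$ satisfies

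$$\operatorname{tr}(Q\operatorname{Cov}\mu_{\theta'})\le R:=CJ^2\log(2n)\quad\text{for every }\theta'\text{ in the list}. \tag{4.1}$$

Let $(\hat x,\hat w)$ be the mean of $\mu_\theta$, and put $\sigma_1=1$, $\sigma_2=-1$. As in projective splitting (Eckstein and Svaiter, 2008), $P_i$ privately computes

$$x_i=\arg\min_{x\in K}\{f_i(x)-\sigma_i\langle\hat w,x\rangle+\tfrac12|x-\hat x|_G^2\},\qquad u_i=x_i-\hat x,\qquad\delta_i=|u_i|^2_G .$$

Comparison with $x=\hat x$ shows that $\delta_i\le6$. The processors exchange the integers $\lfloor\delta_i/\varepsilon\rfloor$, using $O(\log(1/\varepsilon))$ bits, and set $k=1+\lfloor\delta_1/\varepsilon\rfloor+\lfloor\delta_2/\varepsilon\rfloor$. Then $\delta_i\le k\varepsilon\le\delta_1+\delta_2+\varepsilon$.

The *cut* is $\ell=a_1+a_2-\varepsilon$, where the share

$$a_i(x,w)=k^{-1}\big(\langle Gu_i,x-\hat x\rangle-\sigma_i\langle u_i,w-\hat w\rangle\big)$$

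is known to $P_i$. It has three properties.

First, optimality gives $f_i(x)\ge f_i(x_i)+\langle\sigma_i\hat w-Gu_i,x-x_i\rangle$ on $K$. Adding these two inequalities, we obtain

$$f_1(x_1)+f_2(x_2)-\langle w,x_1-x_2\rangle-F(x)-\varepsilon\le k\,\ell(x,w)\quad\text{on }Z. \tag{4.2}$$

Second, for every $\zeta\in\mathbb R^{2n}$,

$$|\langle\nabla a_i,\zeta\rangle|\le k^{-1}\sqrt{2\delta_i}\,|\zeta|_Q\le\sqrt{2\varepsilon}\,|\zeta|_Q. \tag{4.3}$$

Third, under $\mu_\theta$ the cut has mean $-\varepsilon$ and, by (4.1) and (4.3), variance at most $8\varepsilon R$. A centered real log-concave variable $\xi$ has exponential tails (Borell, 1974). Hence $\log\mathbb Ee^\xi\le C_0\operatorname{Var}\xi$ whenever $\operatorname{Var}\xi\le1/C_0$, for an absolute $C_0\ge1$. With $\tau=1/(16C_0R)$, this yields

$$\Lambda(\theta+\tau\ell)\le\Lambda(\theta)-\tau\varepsilon/2. \tag{4.4}$$

### Combining Cuts

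Put $\gamma=1/(5J)$, $\beta=1-\gamma$, and $p_j=(2-5\gamma)^j\tau\varepsilon/2$. For $j\le J$ we have $2^{j-2}\tau\varepsilon\le p_j\le2^j$.

We define procedures $\mathcal A_j(\theta)$, $0\le j\le J$, for public $\theta$. Each produces a combination $\lambda$ of $2^j$ cuts, with commonly known coefficients in $(0,\tau]$, such that

$$\Lambda(\theta+\lambda)\le\Lambda(\theta)-p_j. \tag{4.5}$$

Each processor knows only its own share of $\lambda$.

Procedure $\mathcal A_0(\theta)$ makes one cut $\ell$ and returns $\tau\ell$. The list it uses in (4.1) consists of the arguments of all calls currently in progress. By (4.4), it satisfies (4.5).

Procedure $\mathcal A_{j+1}(\theta)$ has three steps.

(a) Call $\mathcal A_j(\theta)$, obtaining $\lambda'$.

(b) Agree on a public $\hat\lambda$ such that the error $e=\lambda'-\hat\lambda$ satisfies

$$\Lambda(\theta+se/\gamma)\le\Lambda(\theta)+p_j\quad\text{for }|s|\le1. \tag{4.6}$$

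(c) Call $\mathcal A_j(\theta')$ with $\theta'=\theta+\beta\hat\lambda$, obtaining $\lambda''$. Return $\lambda=\beta^2\lambda'+\beta\lambda''$.

To verify (4.5), observe that

$$\theta'=\beta(\theta+\lambda')+\gamma(\theta-\beta e/\gamma),\qquad \theta+\lambda=\beta(\theta'+\lambda'')+\gamma(\theta+\beta^2e/\gamma).$$

Convexity and the first identity give $\Lambda(\theta')\le\Lambda(\theta)-(1-2\gamma)p_j$. Hence $\Lambda(\theta'+\lambda'')\le\Lambda(\theta)-2\beta p_j$. The second identity then gives

$$\Lambda(\theta+\lambda)\le\Lambda(\theta)-(2\beta^2-\gamma)p_j\le\Lambda(\theta)-p_{j+1}.$$

It remains to implement step (b). Let $\bar Q$ be the average of the $2^j$ matrices $Q$ used in step (a). The function $\theta$ was in the list for each of them, so $\operatorname{tr}(\bar Q\operatorname{Cov}\mu_\theta)\le R$. By (4.3) and the Cauchy–Schwarz inequality, the linear part of each share of $\lambda'$ is bounded by $2^j\tau\sqrt{2\varepsilon}\,|\cdot|_{\bar Q}$. Apply Lemma 3.2 with

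$$X=R^{-1/2}\bar Q^{1/2}(z-\mathbb Ez),\quad z\sim\mu_\theta,\qquad p=p_j,\qquad\rho=(2/\gamma)\,2^j\tau\sqrt{2\varepsilon R}.$$

The lemma gives a commonly known set of vectors. Each processor regards $2/\gamma$ times its share as a function of $X$, and sends the index of a vector that approximates its linear part. These indices determine the linear part of $\hat\lambda$.

For the analysis, choose the constant terms so that the two errors $e_1,e_2$ have mean zero under $\mu_\theta$. Then $\Lambda(\theta\pm2e_i/\gamma)\le\Lambda(\theta)+p_j$, and (4.6) follows by convexity. Since $\rho^2/p_j\le800J^22^j\tau R$, step (b) costs $O(J^22^j)$ bits.

### Recovering a Minimizer

Let $J$ be the least positive integer for which $2^{J-2}\tau\varepsilon>2n\log(6/\varepsilon)$, remembering that $\tau$ depends on $J$. Then

$$J=O(\log(n/\varepsilon)),\qquad 2^J=O((n/\varepsilon)\log^4(n/\varepsilon)).$$

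Run $\mathcal A_J(0)$. This costs $O(J^32^J)$ bits and produces $\lambda=\sum_t\tau_t\ell_t$. By (4.5), the set $\{\lambda\ge0\}$ occupies less than a fraction $(\varepsilon/6)^{2n}$ of $Z$.

Let $\bar x_i$ be the average of $P_i$'s points $x_i$ over all cuts, with weights proportional to $\tau_t/k_t$. Consider the concave function

$$g(x,w)=f_1(\bar x_1)+f_2(\bar x_2)-\langle w,\bar x_1-\bar x_2\rangle-F(x).$$

It is at least $-4$ on $Z$. By (4.2) and convexity of the $f_i$, the inequality $g\ge\varepsilon$ implies $\lambda\ge0$.

If $g(z_0)\ge2\varepsilon$ at some point, then $g\ge\varepsilon$ on $(1-\varepsilon/6)z_0+(\varepsilon/6)Z$. This set occupies a fraction $(\varepsilon/6)^{2n}$ of $Z$, which is impossible. Maximizing $g$, we conclude that

$$f_1(\bar x_1)+f_2(\bar x_2)+2\|\bar x_1-\bar x_2\|\le\min F+2\varepsilon. \tag{4.7}$$

By John's theorem, there are affine coordinates in which $\mathbb B\subset K\subset n\mathbb B$. The set $(1-\varepsilon)\bar x_2+\varepsilon K$ then contains a point $y$ of the grid of mesh $\varepsilon/\sqrt n$. Processor $P_2$ sends $y$, using $O(n\log(n/\varepsilon))$ bits. We have $f_2(y)\le f_2(\bar x_2)+\varepsilon$ and $\|y-\bar x_2\|\le\varepsilon$.

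Finally, $P_1$ sets $d=\|\bar x_1-y\|$ and writes $\bar x_1-y=d(y_2-y_1)$ with $y_1,y_2\in K$. It outputs

$$z=\frac{\bar x_1+dy_1}{1+d}=\frac{y+dy_2}{1+d}.$$

Convexity and (4.7) give $F(z)\le f_1(\bar x_1)+f_2(y)+2d\le\min F+5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ gives the upper bound in (1.1).

**Proposition 4.1.** *For every convex body $K\subset\mathbb R^n$ and $0<\varepsilon\le1/2$, we have $C(K;\varepsilon)\le C(n/\varepsilon)\log^7(n/\varepsilon)$.*

## V. A Domain That Requires Many Rounds

A *round* is a string sent by one processor. On the Euclidean ball, a constant number of rounds of $O(n\log 2n)$ bits achieves any fixed accuracy. One runs the subgradient method, with rounded subgradients, on a slightly smaller ball, where the functions are $O(1)$-Lipschitz. Other domains need much more interaction.

The proof uses pointer chasing (Nisan and Wigderson, 1993). Kane *et al.* (2019) and Assadi *et al.* (2019) prove round lower bounds for convex sets in the plane, where the sets may be extremely close. Here the separation stays constant.

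**Proposition 5.1.** *For all $n,r\ge1$ there is a symmetric convex body $K\subset\mathbb R^n$ on which every deterministic protocol with accuracy $1/10$ and at most $r$ rounds uses at least $\frac14\,2^{cn/r^3}-Cn\log(2n)$ bits.*

*Proof.* Let $N=\lfloor2^{cn/r^3}\rfloor$, which we may assume is at least two. Let $T$ be the odd member of $\{r+4,r+5\}$. In the complete $N$-ary tree of depth $T$, let $P_1$ own the vertices of even depth and $P_2$ those of odd depth. The owner of each internal vertex selects one child, and $P_2$ marks some leaves. The question is whether the selected path ends at a marked leaf.

*A bound for the tree problem.* Suppose there are $T$ alternating messages, the first sent by $P_2$, each of at most $s$ bits, with $s+3\le N/4$. We show that the transcript cannot determine the answer.

Descend the tree while maintaining a product set of inputs that are consistent with the messages and lead to the current vertex. Restricted to the current subtree, the owner's inputs will have density greater than $1/2$. The other processor's inputs will have density at least $1/4$, and it will be that processor's turn to speak.

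Fix its most common message, which leaves it a set of density at least $2^{-s-3}$. This set lies in the product of its projections on the child subtrees, so at most $s+3$ projections have density at most $1/2$. For the owner, more than $N/4$ choices of child leave a fiber of density at least $1/4$. Some child therefore preserves the invariant, with the roles exchanged. At the leaf, both values of the mark remain possible.

*The embedding.* Give the vertices orthonormal vectors $e_v$. For a leaf $l$ with path $v_0,\dots,v_T$, set

$$x_l=\sum_{t=0}^Te_{v_t},\qquad w_l=e_{v_0}+2\sum_{t=1}^T(-1)^te_{v_t}.$$

Then $\langle w_l,x_{l'}\rangle=(-1)^d$, where $d$ is the depth of the last common vertex of the two paths. These $2N^T$ vectors have length $O(\sqrt T)$. The Johnson–Lindenstrauss lemma (1984) maps them into dimension $CT^3\log N\le n$, changing each inner product by at most $1/2$. Keep the same names for the images. Let $K$ be the intersection of the slabs $|\langle w_l,x\rangle|\le3/2$ with a centered ball containing all the $x_l$. Then $|\langle w_l,x\rangle|\le3\|x\|$ for all $x$.

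Let $K_1$ be the convex hull of the $x_l$ whose paths obey $P_1$'s selections. Let $K_2$ be the convex hull of those whose paths obey $P_2$'s selections and whose leaves are marked. Let $f_i$ be the $\|\cdot\|$-distance to $K_i$, with $f_2=1$ if $K_2$ is empty. Both functions belong to $\mathcal F(K)$.

If the selected leaf $l$ is marked, then $F(x_l)=0$. Otherwise $\langle w_l,\cdot\rangle\le-1/2$ on $K_1$ and $\langle w_l,\cdot\rangle\ge1/2$ on $K_2$, so $F\ge1/3$ everywhere.

After running the protocol, $P_1$ sends a grid point of $K$ within $1/100$ of its output, and the value of $f_1$ there to within $1/100$. This takes $O(n\log 2n)$ bits, and $P_2$ can then announce the answer. The whole exchange fits in $T$ alternating messages. Hence some message exceeds $N/4-3$ bits, and the bound follows. ∎

## VI. Possible Extensions and Open Questions

1. Our lower bound is proved only for $\varepsilon\ge n^{-1/5}$. The restriction comes from adding the errors (2.6) along the approximate orbit. We expect the order $n/\varepsilon$ to persist on every domain down to $\varepsilon$ near $1/n$, where cutting planes take over.

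2. We have not optimized the logarithmic factors. It is open whether $C(K;\varepsilon)=\Theta(n/\varepsilon)$ with constants independent of $K$, in the range of Proposition 2.3.

3. At fixed accuracy, the protocol of Section IV uses a number of rounds nearly linear in $n$. Proposition 5.1 shows that order $(n/\log n)^{1/3}$ can be necessary when the number of bits is polynomial. The correct exponent is unknown.
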